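# High-Power Capacity of Vector Gaussian Parallel Relay Networks with Orthogonal Relay Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a source that reaches a destination through $K$ parallel relays. Every node may have several antennas, and the relays have orthogonal, full-rank links to the destination. We assume that, under the waterfilling input, no nonzero linear combination of one relay's observations is independent of the other relays' observations. We show that the capacity at relay power $P_r$ is $C_{BC}-\kappa/P_r+o(1/P_r)$, where $C_{BC}$ is the broadcast cut-set bound, and we determine $\kappa$. It is the value of a determinant minimization over $K$-tuples of matrices of arbitrary size. Gaussian dirty paper coding combined with compression attains it, and the converse holds for all codes. For two relays the minimization is scalar. For three relays with arbitrarily many antennas it is uncomputable. As a consequence, no algorithm approximates the capacity of these five-node networks to within any fixed number of bits.

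## I. Introduction

Relays that cannot talk to each other must decide separately what to keep of their observations. The parallel relay network of Schein and Gallager [1] is the simplest model of this difficulty. The basic strategies go back to Cover and El Gamal [2]. The Gaussian capacity is known to within a gap that depends on the number of antennas [3], and sharper results exist when the relays may not use the source codebook [4], [5].

Kim and Chung [6] studied two single-antenna relays between a multi-antenna source and destination. They showed that compress-and-forward (CF) approaches the broadcast bound $C_{BC}$ as the relay power grows, and that amplify-and-forward does so when the second hop has full rank. This leaves open how fast the capacity itself approaches the bound, and which scheme is best. For a scalar source, the work on Cover's problem [7]–[9] and its extension to two relays [10], [11] show that the bound is not reached at finite link rates. Those converses do not meet the known achievable rates.

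We find the exact leading term of $C_{BC}-C$ for any number of relays and antennas. We require an orthogonal second hop and the coupling condition (2) below. The answer has a simple interpretation. Let $\Omega$ be the error covariance of a receiver that estimates the noiseless relay signals from all the relay observations. Any positive semidefinite block-diagonal part of $\Omega$ that leaves a positive semidefinite remainder can be decoded at the individual relays without loss of rate. Only the remainder is harmed by compression. Our converse extracts such a decomposition from an arbitrary code.

For two relays, including the network of [6] with an orthogonal second hop, decompositions over one channel use suffice. For three multi-antenna relays, decompositions over long blocks can encode quantum graph colorings, and this makes the capacity uncomputable. The closest earlier result is due to Wydaeghe [12], who used MIP\*=RE [13] and subspaces of long blocks to construct a Gaussian relay network whose capacity is a noncomputable number. His networks have many single-antenna relays and several hops. Ours have three relays, two hops and no interference, but their number of antennas is unbounded.

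Section II gives the model. Section III proves the upper bound, and Section IV gives the matching scheme. Section V treats three relays, Section VI gives a numerical example, and Section VII concludes.

## II. System Model

There are $K\ge2$ full-duplex relays and no direct link. The received signals are

$$
y_k=G_kx_s+n_k\quad(1\le k\le K),\qquad y_d=\sum_kH_kx_k+n_d,
$$

where

- relay $k$ has $m_k$ antennas, and all noise components are independent $\mathcal{CN}(0,1)$;
- the expected power, averaged over time, is at most $P_s$ at the source and $m_kP_r$ at relay $k$;
- $H_j^\dagger H_k=0$ for $j\ne k$, and $\gamma_k=\det(H_k^\dagger H_k)^{1/m_k}>0$.

The second hop thus consists of $K$ separate links. The capacity $C_k$ of link $k$ exceeds $m_k\log(\gamma_kP_r)$ by a positive amount that vanishes as $P_r\to\infty$.

We use the following notation.

- Logarithms are natural, and the index $-k$ means all relays other than $k$.
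- A block of $n$ complex symbols, multiplied by $\sqrt2$, is regarded as a vector in $\mathbb R^d$ with $d=2n$. A complex matrix acts on blocks symbol by symbol, and the resulting real matrix keeps the same name.
- $\mathsf I$ and $\mathsf D$ are mutual information and divergence divided by $n$. Conditional divergences are averaged over the condition.
- $\tau A=d^{-1}\operatorname{tr}A$. For a $p\times p$ matrix, $\Delta(A)=|\det A|^{1/p}$.
- For a random vector or matrix, $\|A\|^2=\mathbb E\,\tau(A^TA)$ and $\|A\|_1=\mathbb E\,\tau((A^TA)^{1/2})$. Conditional expectation contracts both norms, and $\|AB^T\|_1\le\|A\|\|B\|$. The operator norm is $\|\cdot\|_{op}$.

**Definition 1.** A code of length $n$ consists of a source encoder for a uniform message, relay maps that depend on past received symbols, and a decoder. The capacity $C$ is the supremum of the rates attainable with vanishing average error probability.

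Let $G$ stack the $G_k$, and put

$$
C_{BC}=\max_{Q_s\succeq0,\ \operatorname{tr}Q_s\le P_s}\log\det(I+GQ_sG^\dagger),\qquad
\Sigma=I+GQ_s^{opt}G^\dagger,\qquad \Omega=I-\Sigma^{-1}.
$$

Strict concavity makes $\Sigma$ unique. The first-order optimality condition is

$$
\operatorname{tr}[\Sigma^{-1}(I+GQ_sG^\dagger)]\le\sum_km_k\quad\text{for every feasible }Q_s. \tag{1}
$$

We assume throughout the *coupling condition*: for some $\nu>0$,

$$
\Omega_{k,-k}\Omega_{-k,k}\succeq\nu I\quad\text{for all }k. \tag{2}
$$

Equivalently, every $\Sigma_{-k,k}$ has full column rank. For single-antenna relays, this only says that each relay's signal is correlated with that of some other relay.

**Definition 2.** A tuple of real symmetric matrices $X_k$ of sizes $2nm_k$, for any $n\ge1$, is *admissible* if

$$
X_k\preceq\Omega_{kk}\ \text{ for all }k,\qquad
\begin{pmatrix}X_1&\Omega_{12}&\cdots&\Omega_{1K}\\ \Omega_{21}&X_2&&\vdots\\ \vdots&&\ddots&\\ \Omega_{K1}&\cdots&&X_K\end{pmatrix}\succeq0. \tag{3}
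$$

Let $\mathcal D$ be the set of positive vectors $(D_1,\dots,D_K)$ such that, for every set $\mathcal A$ of relays,

$$
\prod_{k\in\mathcal A}(\gamma_kD_k)^{m_k}\ge\frac{\det\Sigma}{\det\Sigma_{\mathcal A^c\mathcal A^c}} .
$$

Here the determinants are those of the complex matrices for one channel use. Define

$$
\kappa=\inf\Big\{\sum_km_kD_k\,\Delta(X_k):\ D\in\mathcal D,\ (X_k)\text{ admissible}\Big\}. \tag{4}
$$

A Schur complement and (2) give $\nu I\preceq X_k\preceq I$. Hence $0<\kappa\le\kappa_0:=\sum_k\operatorname{tr}\Sigma_{kk}/\gamma_k$.

## III. Capacity Upper Bound

**Theorem 1.** Under the assumptions of Section II,

$$
\liminf_{P_r\to\infty}P_r(C_{BC}-C)\ge\kappa .
$$

We split the rate loss among the relays and bound each share by the determinant of a posterior covariance. We then show that these determinants are at least those of an admissible tuple, up to a small error.

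### A. Preliminaries

Take a sequence $P_r\to\infty$ along which $P_r(C_{BC}-C)$ has a finite limit, and put $\epsilon=C_{BC}-C+P_r^{-2}$. For a given code, let $S$ be the noiseless received block, $Y=S+N$ the relay observations, and $J_k$ the output of link $k$. By Fano's inequality we can choose the code so that $\mathsf I(S;J)\ge C_{BC}-\epsilon$.

Let $Q=\mathcal N(0,\Sigma)$ on blocks, with density $q$. By (1), $-\mathbb E\log q(Y)-h(N)\le nC_{BC}$. Therefore

$$
\mathsf D(P_Y\|Q)+\mathsf I(S;Y|J)\le\epsilon. \tag{5}
$$

Put $r_k=\mathsf I(Y_k;J_k|S)/m_k$, and fix a small $\theta>0$. In this section and the Appendix, constants in $O(\cdot)$ depend only on the channel and $P_s$. Estimates are asserted for all sufficiently late terms of the sequence.

We use three standard facts.

**(F1)** Let $W\in\mathbb R^p$ have finite second moment and finite $h(W|\mathcal G)$. There is a function $Z$ of $(W,\mathcal G)$, standard Gaussian and independent of $\mathcal G$, with

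$$
\mathbb E\langle Z,W\rangle\ge p\exp\{(h(W|\mathcal G)-h(Z))/p\}.
$$

This is Talagrand's transport inequality [14], applied conditionally to $\beta W$ and optimized over $\beta>0$.

**(F2)** If $\mathbb E_{P'}e^{\langle a,g\rangle}\le e^{c|a|^2/2}$ for all $a$, then $|\mathbb E_Pg|^2\le2cD(P\|P')$. This follows from the variational formula for divergence.

**(F3)** If $P$ has second-moment matrix $A$, then

$$
2D(P\|\mathcal N(0,I))\ge\operatorname{tr}(A-I-\log A)\ge\operatorname{tr}(A^{1/2}-I)^2 .
$$

In dimension $O(d)$, a conditional divergence $\mathsf D\le\zeta\le1$ thus gives $\|A-I\|_1=O(\sqrt\zeta)$.

**Lemma 1.** There is $D\in\mathcal D$ with $D_k=(1+o(1))P_re^{-r_k}$.

*Proof.* For every $\mathcal A$,

$$
\sum_{k\in\mathcal A}C_k\ge\mathsf I(Y_{\mathcal A};J_{\mathcal A}|Y_{\mathcal A^c})\ge\sum_{k\in\mathcal A}m_kr_k+\mathsf I(S;J)-\mathsf I(S;Y_{\mathcal A^c}).
$$

The time-averaged second-moment matrix of the relay observations has log-determinant at least $C_{BC}-\epsilon$, so it converges to $\Sigma$. Hence $\mathsf I(S;Y_{\mathcal A^c})\le\log\det\Sigma_{\mathcal A^c\mathcal A^c}+o(1)$. ∎

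The next lemma shows that $J_k$ must describe $Y_k$ down to a resolution of order $\epsilon$. The coupling in its proof follows the transport and minoration arguments for Cover's problem [9], [15].

**Lemma 2.** For $s>0$ and an independent standard Gaussian $Z'$,

$$
\mathsf I(Y_k;Y_k+\sqrt sZ'\,|\,S,J_k)=O(\sqrt{\epsilon/s}).
$$

*Proof.* Call the left side $\iota$. Apply (F1) to $Y_k/\sqrt s+Z'$ given $(S,J_k)$, with $p=m_kd$. Since $e^x\ge1+x$ and $\mathbb E\langle Z,Z'\rangle\le p$, we obtain $Z$ with $\mathbb E\langle Z,Y_k\rangle\ge\sqrt s\,n\iota$. Set

$$
R=\sqrt{\epsilon\nu}\,\Omega_{-k,k}(\Omega_{k,-k}\Omega_{-k,k})^{-1},\qquad
\tilde Y_{-k}=S_{-k}+RZ+(I-RR^T)^{1/2}N_{-k},
$$

and $\tilde Y_k=Y_k$. Then $R^TR\preceq\epsilon I$, and $(S,J_k,\tilde Y_{-k})$ has the same law as $(S,J_k,Y_{-k})$. Thus

$$
I(S;J)\le I(S;Y_k)+I(S;\tilde Y_{-k}|Y_k,J_k)\le h(\tilde Y)-h(N)-nm_k\log(1-\epsilon).
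$$

In the last step we conditioned the subtracted entropy also on $Z$. Since $\Omega_{k,-k}R=\sqrt{\epsilon\nu}I$,

$$
h(\tilde Y)\le-\mathbb E\log q(\tilde Y)=-\mathbb E\log q(Y)-\sqrt{\epsilon\nu}\,\mathbb E\langle Z,Y_k\rangle .
$$

Hence $\sqrt{\epsilon\nu s}\,\iota\le\epsilon-m_k\log(1-\epsilon)$. ∎

### B. Separating the Relays

As in Ozarow's converse [16], we introduce an observation that would make Gaussian relay signals independent. Put $\eta=\theta^4$. Let $B$ be $Y$ plus independent Gaussian noise with inverse covariance $\eta^{-1}I-\Sigma^{-1}$.

If $Y$ had law $Q$, then given $B$ it would have mean $(I-\eta\Sigma^{-1})B$ and covariance $\eta I$. Under the actual law, $Y$ given $(S,B)$ is Gaussian with covariance $\eta\Pi$, where $\Pi=(I+\eta\Omega)^{-1}$. Define

$$
\bar Y_k=(\eta\Pi_{kk})^{-1/2}\big(Y-(I-\eta\Sigma^{-1})B\big)_k .
$$

Then $\bar Y=\sqrt\eta\,V+\bar N$, where $V$ is a linear function of $(S,B)$ and $\bar N\sim\mathcal N(0,\Lambda)$ is independent of $(S,B)$. In operator norm,

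$$
\Lambda_{kk}=I,\qquad\Lambda_{jk}=-\eta\Omega_{jk}+O(\eta^2)\ \ (j\ne k),\qquad\Pi_{kk}^{-1}=I+\eta\Omega_{kk}+O(\eta^2). \tag{6}
$$

For the product law $Q_0=\prod_k\mathcal N(0,\Pi_{kk}^{-1})$, the chain rule gives

$$
\mathsf D(P_{\bar Y|B}\|Q_0)\le\mathsf D(P_Y\|Q). \tag{7}
$$

In particular $\|V\|=O(1)$, by (F3).

Put $s=\epsilon/\sqrt\theta$ and $T_k=\bar Y_k+\sqrt{s/\eta}\,Z_k'$, with independent standard Gaussians $Z_k'$.

**Lemma 3.** The quantities $a_k=\mathsf I(S;Y_k|B,J_k,T_k)$ satisfy $\sum_ka_k\le\epsilon$.

*Proof.* Given $B$, the pairs $(J_k,T_k)$ come from the $Y_k$ through separate channels. So $I(Y;J,T|B)\le\sum_kI(Y_k;J_k,T_k|B)$. By (7), $\sum_kh(Y_k|B)-h(Y|B)\le D(P_Y\|Q)$. Together these give

$$
h(Y|B,J,T)\ge\sum_kh(Y_k|B,J_k,T_k)-D(P_Y\|Q).
$$

Also $h(Y|S,B,J,T)\le\sum_kh(Y_k|S,B,J_k,T_k)$. Subtract, and use $I(S;Y|B,J,T)\le I(S;Y|J)$ and (5). ∎

### C. The Loss at One Relay

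A relay may be exactly at the threshold of decoding part of the message. To move away from such thresholds, we raise its signal-to-noise ratio slightly. Let $\Xi(u)$ be $u\sqrt\eta V$ plus an independent Brownian motion with covariance $\Lambda$. Put

$$
\bar Y(u)=\frac{\bar Y+\Xi(u)}{1+u},\qquad \Psi_k(u)=\operatorname{Cov}(V_k\,|\,B,\bar Y_k(u)).
$$

The noise in $\bar Y(u)$ has covariance $\Lambda/(1+u)$. For $u<v$, the vector $\bar Y(u)$ equals $\bar Y(v)$ plus Gaussian noise independent of $(S,B,\bar Y(v))$.

**Lemma 4.** There are $v\in(0,1)$ and a subsequence with the following property. For each fixed $u_0\in(0,v)$, eventually

$$
\|\Psi_k(u)-\Psi_k(v)\|_1=O(\theta^2)\quad\text{for all }k\text{ and all }u\in[u_0,v].
$$

*Proof.* The function $e(u)=\sum_k\mathbb E\,\tau\Psi_k(u)$ is nonincreasing and $O(1)$. Pass to a subsequence on which it converges at every rational $u>0$. Choose a rational $w\in(0,1)$ such that the limit at $2w$ differs from the supremum of the limit function by less than $\theta^2$.

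Let $\Psi_k^*=\Psi_k(w)(I+\eta w\Psi_k(w))^{-1}$. This is the error covariance of the best linear update from $w$ to $2w$, so $\mathbb E\,\tau\Psi_k^*\ge\mathbb E\,\tau\Psi_k(2w)$. For $u\le w$, consider the martingale $\Psi_k^*(u)=\mathbb E[\Psi_k^*|B,\bar Y_k(u)]$. The law of total covariance gives $\Psi_k^*(u)\preceq\Psi_k(u)$. For $u\ge u_0$ we therefore have, eventually,

$$
\|\Psi_k(u)-\Psi_k^*(u)\|_1\le e(u)-e(2w)\le\theta^2 .
$$

The function $\sum_k\|\Psi_k^*(u)\|^2$ is nondecreasing. It is bounded along the sequence, because $\Psi_k^*\preceq(\eta w)^{-1}I$. Pass to a further subsequence on which it converges at the rationals. Choose a rational $v\le w$ at which its limit differs from the infimum over $u>0$ by less than $\theta^4$. Orthogonality of martingale increments gives $\|\Psi_k^*(u)-\Psi_k^*(v)\|\le\theta^2$ on $[u_0,v]$, eventually. The triangle inequality finishes the proof. ∎

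Define $\Phi_k=\mathbb E\log\Delta(\Psi_k(v)+\theta I)$.

**Lemma 5.** $\displaystyle\sum_km_ke^{\Phi_k-r_k}\le(1+O(\theta^{1/4}))\,\epsilon$.

*Proof.* Fix $k$, and let $p=m_kd$ and $\mathcal G=(B,J_k,T_k,\Xi_k(v))$. Let $V^-$ and $\Psi^-$ be the conditional mean and covariance of $V_k$ given $(B,T_k,\Xi_k(v))$. Put $F=(\Psi^-+\theta I)^{-1/2}$. Adding signal-to-noise ratios shows that $\Psi^-$ has the law of $\Psi_k(v-s/(\eta+s))$. Since $s\to0$, Lemma 4 gives $\mathbb E\log\Delta(F)=-\Phi_k/2+O(\theta)$.

Let $\hat V=\mathbb E[V_k|\mathcal G,Y_k]=\mathbb E[V_k|B,\bar Y_k(v)]$. For fixed $\mathcal G$, this is the gradient of a convex function of $\bar Y_k$, with Jacobian $\sqrt\eta\,\Psi_k(v)$. Hence

$$
W=F(\hat V+\theta\sqrt\eta\,\bar Y_k)
$$

is an injective function of $Y_k$ with Jacobian $F(\Psi_k(v)+\theta I)\Pi_{kk}^{-1/2}$. As $\Pi_{kk}\preceq I$,

$$
h(W|\mathcal G)\ge h(Y_k|S,\mathcal G)+p\big(\Phi_k/2-O(\theta)\big).
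$$

Given $S$, the triple $(B,T_k,\Xi_k(v))$ is a Gaussian observation of $Y_k$ that leaves covariance $\frac{\eta s}{\eta+s}\Pi_{kk}\succeq\frac s2I$. It can therefore be simulated from $S$ and $Y_k+\sqrt{s/2}\,Z'$. By Lemma 2,

$$
h(Y_k|S,\mathcal G)\ge h(N_k)-p\big(r_k/2+O(\theta^{1/4})\big).
$$

So (F1) yields $Z$ with

$$
\mathbb E\langle Z,W\rangle\ge p\exp\{(\Phi_k-r_k)/2-O(\theta^{1/4})\}. \tag{8}
$$

This $Z$ is a function of $(\mathcal G,Y_k)$ and is independent of $\mathcal G$. Thus

$$
\mathbb E\langle Z,W\rangle=\mathbb E\big\langle\mathbb E[Z|S,\mathcal G],F(V_k-V^-)\big\rangle+\theta\sqrt\eta\,\mathbb E\langle Z,F(\bar Y_k-T_k)\rangle .
$$

By (F2), $\|\mathbb E[Z|S,\mathcal G]\|^2\le\mathsf I(S;Y_k|\mathcal G)\le a_k$. The last inequality holds because $\Xi_k(v)$ is generated from $(S,B)$. Also $\|F(V_k-V^-)\|^2\le m_k$ and $\|F\|_{op}\le\theta^{-1/2}$. Therefore

$$
\mathbb E\langle Z,W\rangle\le d\sqrt{m_ka_k}+p\,\theta^{1/4}\sqrt\epsilon .
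$$

Compare with (8), divide by $d\sqrt{m_k}$, square, and sum using Lemma 3. ∎

### D. Compatibility of the Relays

The matrices $\Psi_k(v)$ are random, and each is conditioned on a different observation. Nevertheless, their determinants obey the constraint of Definition 2.

**Lemma 6.** There is an admissible tuple with $\log\Delta(X_k)\le\Phi_k+O(\theta^{1/8})$ for all $k$.

The proof is given in the Appendix.

*Proof of Theorem 1.* Lemmas 1, 5 and 6 give $\kappa\le(1+O(\theta^{1/8}))P_r\epsilon$ along a subsequence. Let $P_r\to\infty$ and then $\theta\to0$. ∎

## IV. Partial Decoding with Compression

### A. Achievable Rate

The scheme combines successive dirty paper coding, superposition and Wyner–Ziv compression. Combinations of this kind appear in [2] and [4]. Our contribution is a choice of layers that costs no rate.

**Lemma 7.** Consider a discrete first hop and a law $p(u_1,\dots,u_K,x)\prod_kp(y_k|x)p(\hat y_k|y_k)$. Suppose that $R_k=I(U_k;Y_k)-I(U_k;U^{k-1})$ is positive whenever $U_k$ is nonconstant. Every rate below $\sum_kR_k+I(X;\hat Y|U)$ is achievable if each link $k$ has capacity greater than

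$$
\big[I(U_k;Y_k)-I(U_k;U^{k-1},\hat Y^{k-1})\big]^++I(\hat Y_k;Y_k)-I(\hat Y_k;U^k,\hat Y^{k-1}). \tag{9}
$$

*Proof.* Generate $U_k$-codewords at a rate just below $I(U_k;Y_k)$. Divide them into bins indexed by a message of rate just below $R_k$. For $k=1,\dots,K$, the source selects from the message's bin a word jointly typical with its earlier selections. On the selected tuple it superimposes an $X$-codebook of rate just below $I(X;\hat Y|U)$.

Relay $k$ decodes its $U_k$-word and quantizes its observation at a rate just above $I(\hat Y_k;Y_k)$. It sends random hashes of the two indices, at rates just above the bracket and the remaining difference in (9). The destination recovers $U_1,\hat Y_1,U_2,\hat Y_2,\dots$ in turn, and finally the $X$-word. The covering, Markov and packing lemmas [17] make each step succeed at the stated rates. ∎

The usual quantization argument [17, Ch. 3] extends the lemma to Gaussian laws with a power constraint. A delay of one block makes the relays causal.

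**Theorem 2 (High-power capacity).** Under the assumptions of Section II, put $P_0=\kappa_0/\nu$. For $P_r>2P_0$,

$$
C\ge C_{BC}-\frac{\kappa}{P_r-P_0}. \tag{10}
$$

Consequently,

$$
C=C_{BC}-\frac{\kappa}{P_r}+o\Big(\frac1{P_r}\Big).
$$

*Proof.* Take $D\in\mathcal D$ and an admissible tuple whose value $\kappa'$ in (4) is close to $\kappa$. Treat the $n$ channel uses of the tuple as one letter, and use the Gaussian waterfilling input. Then $S-\Omega Y$ is independent of $Y$ and has covariance $\Omega$.

Let $\mu$ be block diagonal with blocks $\mu_k=\Omega_{kk}-X_k$. By (3), $0\preceq\mu\preceq\Omega$. So we can write

$$
S=\Omega Y+V'+V'',\qquad V'\sim\mathcal N(0,\mu),\quad V''\sim\mathcal N(0,\Omega-\mu),
$$

with $Y,V',V''$ independent. Put $U=\mu Y+V'$.

The noise $N=\Sigma^{-1}Y-V'-V''$ is uncorrelated with $U$ and with $S$, so the source can generate $U$. At the same time, the $U_k$ are observations of the respective $Y_k$ with independent noises and precisions $\mu_k$. Hence $R_k=I(U_k;Y_k|U^{k-1})$ and $\sum_kR_k=I(U;Y)$.

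Set $\lambda=(P_r-\kappa'/\nu)^{-1}$ and $\Theta_k=\lambda D_k\Delta(X_k)X_k^{-1}$. Then $\Theta=\operatorname{diag}(\Theta_k)\preceq\delta I$, where $\delta=\lambda\kappa'/\nu<1$. Let $\hat Y_k$ be $Y_k$ plus independent Gaussian noise with inverse covariance $\Theta_k^{-1}-\mu_k$. The pair $A_k=(U_k,\hat Y_k)$ is then equivalent to an observation of $Y_k$ in noise of covariance $\Theta_k$.

The rate of Lemma 7 falls short of $C_{BC}$ by

$$
\mathsf I(S;Y|U,\hat Y)=\tau\log(I-\mu+\Theta^{-1})-\tau\log(I-\Omega+\Theta^{-1})\le\tau((\Omega-\mu)\Theta)=\lambda\kappa'.
$$

Since $\Sigma+\Theta\preceq(1+\delta)\Sigma$, the requirement (9) per channel use is

$$
\mathsf I(Y_k;A_k|A^{k-1})\le\log\det\operatorname{Cov}(y_k|y_1,\dots,y_{k-1})+m_k\log\frac{1+\delta}{\lambda D_k}.
$$

As the relays are reordered, the first terms on the right run through the vertices of the contrapolymatroid of the function $\mathcal A\mapsto\log\det\Sigma-\log\det\Sigma_{\mathcal A^c\mathcal A^c}$. Every point of a contrapolymatroid dominates a convex combination of its vertices [18]. By the definition of $\mathcal D$, the vector $(m_k\log(\gamma_kD_k))_k$ is such a point.

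Time sharing among the orders therefore loads link $k$ with at most

$$
m_k\log\frac{\gamma_k(1+\delta)}{\lambda}=m_k\log(\gamma_kP_r)<C_k .
$$

Letting $\kappa'\to\kappa$ proves (10). The expansion follows from Theorem 1. ∎

### B. Explicit Cases

**Remark 1 (When CF suffices).** A nonzero $\mu$ exists exactly when the range of $\Omega$ contains a nonzero vector supported on one relay. If there is no such vector, then $X_k=\Omega_{kk}$ is the only admissible choice, and Gaussian CF attains $\kappa$. This covers a single-antenna source with any number of single-antenna relays having nonzero gains. If there is such a vector, decoding strictly improves on the choice $\mu=0$.

**Theorem 3 (Two relays).** For $K=2$, condition (2) forces $m_1=m_2=m$. With $\omega=\Delta(\Omega_{12})$,

$$
\kappa=m\,\min\Big\{D_1x+\frac{D_2\omega^2}{x}:\ D\in\mathcal D,\ \frac{\omega^2}{\Delta(\Omega_{22})}\le x\le\Delta(\Omega_{11})\Big\}.
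$$

*Proof.* Condition (3) gives $X_2\succeq\Omega_{21}X_1^{-1}\Omega_{12}$. This proves the lower bound, with $x=\Delta(X_1)$. For equality, move $X_1$ along the segment from $\Omega_{12}\Omega_{22}^{-1}\Omega_{21}$ to $\Omega_{11}$, and take $X_2=\Omega_{21}X_1^{-1}\Omega_{12}$. ∎

## V. Three Relays

No such reduction is possible once a third relay is added.

**Theorem 4 (Uncomputability).** Consider the networks of Section II with $K=3$, rational gains and powers, and arbitrary numbers of antennas. No algorithm produces, for every such network, a sequence of upper bounds converging to $C$. For every fixed $b>0$, no algorithm approximates $C$ to within $b$ on all these networks.

We use the following consequence of MIP\*=RE [13] and Harris's reduction from synchronous games to 3-coloring [19, Thms. 4.5–4.6], [20]. From a Turing machine one can compute a finite graph $(\mathsf V,\mathsf E)$ for which the relations

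$$
P_{vc}^2=P_{vc},\qquad\sum_{c=1}^3P_{vc}=I,\qquad P_{vc}P_{wc}=0\quad(vw\in\mathsf E) \tag{11}
$$

behave as follows.

- If the machine halts, (11) has a solution in orthogonal projections of some finite dimension.
- Otherwise, no sequence of families of matrices $0\preceq P_{vc}\preceq I$, in any dimensions, satisfies (11) with errors tending to zero in normalized Hilbert–Schmidt norm.

### A. The Network

Number the labels $(v,c)$ as $l=1,\dots,m$, where $m=3|\mathsf V|$. Two distinct labels *conflict* if they share a vertex, or if they have adjacent vertices and the same color. Let $A$ be the real antisymmetric matrix whose entry above the diagonal is $1/m$ for conflicting labels and zero otherwise.

For an integer $q\ge m$ and a small rational $\alpha>0$, put

$$
L=\operatorname{diag}(1+l/q),\qquad\Gamma=2L^2+L^4+A,\qquad U=-L^{-1}\Gamma L^{-1},
$$

$$
\Omega=\alpha^4\Omega_0,\qquad
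\Omega_0=\begin{pmatrix}I&I&U\\ I&I+L^2&I+U\\ U^T&I+U^T&\alpha^{-2}I\end{pmatrix}.
$$

We have $I\preceq L\preceq2I$ and $\|A\|_{op}\le1$. Constants in $O(\cdot)$ in this section are absolute. For $\alpha$ below an absolute constant $\alpha_0$, we have $0\prec\Omega\preceq O(\alpha^2)I\prec I$, and (2) holds with $\nu=\alpha^8/2$.

Let $z_0=\Delta(I+L^2)^{1/3}$. Compute a rational $\rho$ within $\alpha$ of $z_0$, and set

$$
(\gamma_1,\gamma_2,\gamma_3)=(\rho^{-1},\ \rho,\ \rho^3\alpha^{-2}).
$$

Every positive definite rational matrix is $FF^T$ for a computable rectangular rational $F$, by the $LDL^T$ factorization and the four-square theorem. We can thus choose rational $H_k$ with these $\gamma_k$, and a rational $G$ with $GG^T=(I-\Omega)^{-1}$. With $P_s=\operatorname{tr}\Omega$, the water level is one, and $\Sigma=(I-\Omega)^{-1}$ as required.

Every $D\in\mathcal D$ has $\gamma_kD_k\ge1$, and the choice $\gamma_kD_k=\|\Sigma\|_{op}$ belongs to $\mathcal D$. Hence

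$$
\alpha^{-4}\kappa=(1+O(\alpha^2))\inf f,\qquad f=\rho\Delta(X_1)+\rho^{-1}\Delta(X_2)+\alpha^2\rho^{-3}\Delta(X_3), \tag{12}
$$

where the infimum is over the tuples satisfying (3) for $\Omega_0$.

### B. The Reduction

**Lemma 8.** There is an absolute integer $c_0$ such that the machine halts if and only if

$$
\alpha^{-4}\kappa\le2+2\alpha+c_0\alpha^2\quad\text{for all }q\ge m\text{ and all rational }\alpha\in(0,\alpha_0). \tag{13}
$$

*Proof.* For a tuple in (12), put $Z=X_1^{-1}$ and $T=X_2-Z$. Then $I\preceq Z\preceq X_2\preceq I+L^2$. So $Z=I+LPL$ for some $0\preceq P\preceq I$. Taking the Schur complement of $X_1$, the second condition in (3) becomes

$$
\begin{pmatrix}T&E\\E^T&X_3-U^TZU\end{pmatrix}\succeq0,\qquad E=I+U-ZU=L(I+P\Gamma)L^{-1}. \tag{14}
$$

Write $z=\Delta(Z)\in[1,5]$. By (14), $\Delta(T)\Delta(X_3)\ge\Delta(E)^2$. By Minkowski's determinant inequality, $\Delta(X_2)\ge z+\Delta(T)$. Therefore

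$$
f\ge\frac\rho z+\frac z\rho+\frac{2\alpha\Delta(E)}{\rho^2}. \tag{15}
$$

With $R=P^{1/2}$, we have $\Delta(E)=\Delta(I+R\Gamma R)$, $z=\Delta(I+RL^2R)$, and

$$
I+R\Gamma R=(I+RL^2R)^2+RL^2(I-P)L^2R+RAR .
$$

The second summand is positive semidefinite and the third is antisymmetric. The first two add up to a matrix between $I$ and $25I$. For antisymmetric $M$, $\det(I+M)=\det(I+M^TM)^{1/2}$. This identity and the concavity of $\log\det$ give an absolute $c_1>0$ with

$$
\log\frac{\Delta(E)}{z^2}\ge\frac{c_1}m\Big(\|(I-P)^{1/2}L^2R\|^2+\|RAR\|^2\Big). \tag{16}
$$

The same decomposition gives $\|(I+R\Gamma R)^{-1}\|_{op}\le1$. Since $(I+P\Gamma)^{-1}=I-R(I+R\Gamma R)^{-1}R\Gamma$, it follows that $\|E^{-1}\|_{op}=O(1)$.

*Suppose the machine halts.* Write a solution of (11) in real form, and take the direct sum of its three cyclic color shifts. This gives $\tau P_l=1/3$ for all $l$. The projection $P_*=\operatorname{diag}(P_l)$ commutes with $L$, and $P_*AP_*=0$. Choose

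$$
P=(1-2\alpha)P_*,\qquad T=\alpha Z,\qquad X_3=U^TZU+E^TT^{-1}E .
$$

Then (14) holds, $X_2=(1+\alpha)Z\preceq I+L^2$, and $X_3\preceq O(\alpha^{-1})I$. So (3) holds if $\alpha_0$ is small enough. Moreover $z=z_0+O(\alpha)$ and $\Delta(E)=z_0^2+O(\alpha)$. Since $U^TZU\preceq O(\alpha)E^TT^{-1}E$,

$$
\Delta(X_3)\le(1+O(\alpha))\frac{\Delta(E)^2}{\alpha z}.
$$

Hence $f\le2+2\alpha+O(\alpha^2)$. This proves (13) and fixes $c_0$.

*Suppose (13) holds.* Fix $q$, and choose tuples with $f\le2+2\alpha+O(\alpha^2)$. With $y=z/\rho$, inequality (15) gives

$$
\frac{(y-1)^2}{y}+2\alpha(y^2-1)+\frac{2\alpha(\Delta(E)-z^2)}{\rho^2}\le O(\alpha^2).
$$

The last term is nonnegative by (16). It follows that $y=1+O(\alpha)$, and then that $\Delta(E)-z^2=O(\alpha)$. As $\alpha\to0$, we thus have $z\to z_0$, and (16) gives

$$
\|(I-P)L^2P\|\to0,\qquad\|PAP\|\to0 .
$$

Subtracting the transpose of the first matrix gives $\|L^2P-PL^2\|\to0$. The entries of $L$ are distinct, so the off-diagonal blocks of $P$ tend to zero. The diagonal blocks then satisfy $\|P_l-P_l^2\|\to0$, and $\|P_lP_{l'}\|\to0$ for conflicting labels. The limit $z\to z_0$ becomes

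$$
\sum_l\big(\tau P_l-\tfrac13\big)\log(1+L_{ll}^2)\to0 .
$$

Now let $q\to\infty$, with $\alpha$ decreasing fast enough. All the weights $\log(1+L_{ll}^2)$ tend to $\log2$, so $\sum_l\tau P_l\to|\mathsf V|$. Consequently

$$
\sum_v\Big\|I-\sum_cP_{vc}\Big\|^2=|\mathsf V|-\sum_l\tau P_l+o(1)\to0 .
$$

Thus (11) is approximately solvable, and the machine halts. ∎

*Proof of Theorem 4.* By Theorem 2, $\kappa$ is the supremum of $(P_r-P_0)(C_{BC}-C)$ over rational $P_r>2P_0$. Upper bounds converging to $C$ would therefore yield lower bounds converging to $\kappa$. We could then search over $(q,\alpha)$ for a violation of (13). The search would terminate exactly when the machine does not halt, which is impossible.

For the second claim, replace each $G_k$ and $H_k$ by a direct sum of $j$ copies, and $P_s$ by $jP_s$. The new network still has three relays. One use of it equals $j$ uses of the old one, and the relay delays do not affect capacity, so its capacity is $jC$. An approximation within $b$ would determine $C$ within $b/j$ for every $j$, contradicting the first claim. ∎

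## VI. Numerical Results

Take two single-antenna relays, $H=[H_1\ H_2]=I$, $P_s=10$, and the first hop used in [6],

$$
G=\begin{pmatrix}0.9285&0.3714\\0.3714&0.9285\end{pmatrix}.
$$

Waterfilling gives $\det\Sigma\approx25.02$, $\Omega_{11}=\Omega_{22}\approx0.724$ and $\Omega_{12}\approx0.190$. By Theorem 3,

$$
\kappa=2\Omega_{12}\sqrt{\det\Sigma}\approx1.90 .
$$

Gaussian CF, which is the choice $\mu=0$, has the coefficient $2\Omega_{11}\sqrt{\det\Sigma}\approx7.24$. Both schemes approach $C_{BC}$, but CF asymptotically needs 5.8 dB more relay power to reach the same rate.

## VII. Conclusion

For orthogonal relay links and under the coupling condition (2), we determined the capacity up to $o(1/P_r)$ for any number of relays and antennas. Gaussian codes over blocks are optimal to this order. The coefficient is explicit for two relays and uncomputable for three, and the capacity of three-relay networks is therefore uncomputable as well. We have not treated interfering relay links, and our converse does not give the exact capacity at a finite relay power.

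## Appendix: Proof of Lemma 6

We construct a Gram matrix that nearly has the form (3), and then correct the errors.

Put $\zeta_i=\theta^{5i}(\eta\theta^2v)^2$ for $0\le i\le i_*=\lceil\theta^{-4}\rceil$, and put $u=\zeta_{i_*}$. These numbers are fixed along the sequence, so eventually $\epsilon\le u$. Write

$$
\mathsf Y=\bar Y(u)=\sqrt\eta V+\sigma\xi,\qquad\sigma=(1+u)^{-1/2},\qquad\xi\sim\mathcal N(0,\Lambda).
$$

Passing from $\bar Y$ to $\mathsf Y$ lowers the second-moment matrix. It lowers the entropy given $B$ by at most $O(nu)$, since it raises the information about $S$. So (5) and (7) give $\mathsf D(P_{\mathsf Y|B}\|Q_0)=O(u)$.

Define

$$
F_k=(\Psi_k(v)+\theta I)^{-1/2},\qquad\hat F_k=\mathbb E[F_k|B,\mathsf Y_k],\qquad\tilde F_k=\mathbb E[\hat F_k|S,B].
$$

All three have operator norm at most $\theta^{-1/2}$.

We use Mehler's formula [21, Ch. 4] in the following form. For $j\ne k$, conditional expectation given $\xi_k$ maps the Hermite functions of degree $\ell$ in $\xi_j$ to those of degree $\ell$ in $\xi_k$, with norm at most $\|\Lambda_{jk}\|_{op}^\ell$. Here $\|\Lambda_{jk}\|_{op}=O(\eta)$.

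### Step 1: Removing common randomness

The idea of removing correlations by a weak Gaussian observation is taken from stochastic localization [22]. Let

$$
\beta(\zeta)=\sup\Big\{\sum_k\|\mathbb E[\tilde F_k|B,W]\|^2:\ \mathsf I(S;W|B)\le\zeta\Big\}.
$$

This function is nondecreasing and $O(1/\theta)$. So some $i\ge1$ has $\beta(\zeta_{i-1})-\beta(\zeta_i)=O(\theta^3)$. Put $\zeta=\zeta_i$. Choose $W$, generated from $(S,B)$ alone, that attains $\beta(\zeta)$ within $\theta^3$. Then

$$
\mathsf D(P_{\mathsf Y|B,W}\|Q_0)=O(\zeta). \tag{17}
$$

Write $\mathbb E_0=\mathbb E[\,\cdot\,|B,W]$ and $\bar F_k=\mathbb E_0\tilde F_k=\mathbb E_0\hat F_k$. We claim that for $j\ne k$,

$$
\|\mathbb E_0[\tilde F_j\Omega_{jk}\tilde F_k]-\bar F_j\Omega_{jk}\bar F_k\|_1=O(\theta). \tag{18}
$$

Let $M_t$ be $t\hat F_k$ plus a matrix of independent standard Brownian motions, and let $t_0=\zeta\theta^{-3}$. The I-MMSE identity [23] states that the derivative of mutual information in the signal-to-noise ratio is half the minimum mean square error. Applied with and without conditioning on $\mathsf Y_j$, it gives

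$$
\int_0^{t_0}\big\|\mathbb E[\hat F_k|B,W,M_t,\mathsf Y_j]-\mathbb E[\hat F_k|B,W,M_t]\big\|^2dt=\mathsf I(\mathsf Y_j;M_{t_0}|B,W).
$$

The right side is $O(\zeta)$ by (17), because $Q_0$ is a product. Fix $t$ at which the integrand is $O(\theta^3)$, and put $F_k'=\mathbb E[\hat F_k|B,W,M_t]$.

We have $\mathsf I(S;W,M_t|B)\le\zeta+t_0\|\hat F_k\|^2\le\zeta_{i-1}$. The choice of $W$ and orthogonality then give

$$
\|\mathbb E[\tilde F_j|B,W,M_t]-\bar F_j\|^2=O(\theta^3). \tag{19}
$$

Under $\mathbb E_0$, make the successive replacements

$$
\tilde F_j\Omega_{jk}\tilde F_k\ \to\ \hat F_j\Omega_{jk}\hat F_k\ \to\ \hat F_j\Omega_{jk}F_k'\ \to\ \tilde F_j\Omega_{jk}F_k'\ \to\ \bar F_j\Omega_{jk}F_k'.
$$

The first and third cost $O(\eta/\theta)$ in $\|\cdot\|_1$, by Mehler's formula given $(S,B,W)$ and the Brownian motions in $M_t$. The second costs $O(\theta)$ by the choice of $t$. The fourth costs $O(\theta)$ by (19). Since $\mathbb E_0F_k'=\bar F_k$, this proves (18).

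### Step 2: Test vectors

Write $\mathsf Y_k=\bar Y_k(v)+\sigma\omega Z_k$, where $\omega^2=(v-u)/(1+v)\ge v/4$. Here $Z_k$ is standard Gaussian and independent of $(S,B,\bar Y(v))$. Define

$$
g_k=\omega^{-1}\mathbb E[F_kZ_k|B,\mathsf Y_k].
$$

Let $p_k$ be the density of $\mathsf Y_k$ given $B$. Differentiating the Gaussian convolution gives $g_k=-\sigma\operatorname{div}(p_k\hat F_k)/p_k$, with the divergence taken row by row. Similarly, $-\sigma^2\nabla\log p_k=\mathsf Y_k-\sqrt\eta\,\mathbb E[V_k|B,\mathsf Y_k]$. Hence

$$
g_k=(\hat F_k\xi_k-\operatorname{div}_{\xi_k}\hat F_k)+b_k,\qquad b_k=\frac{\sqrt\eta}\sigma\hat F_k\big(V_k-\mathbb E[V_k|B,\mathsf Y_k]\big). \tag{20}
$$

Since $\hat F_k^2\preceq\mathbb E[F_k^2|B,\mathsf Y_k]$, Lemma 4 yields

$$
\|b_k\|^2\le\eta\sigma^{-2}\,\mathbb E\,\tau(F_k^2\Psi_k(u))\le\eta\,(m_k+O(\theta)). \tag{21}
$$

We use a second test vector, $\mathsf Y_k/\sigma=\xi_k+\sqrt\eta V_k/\sigma$. Stack the two, and put

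$$
\mathbf g_k=\begin{pmatrix}g_k\\ \mathsf Y_k/\sigma\end{pmatrix},\qquad
\psi_k=\begin{pmatrix}\eta^{-1/2}\mathbb E[b_k|S,B]\\ V_k/\sigma\end{pmatrix},\qquad
\tilde L_k=\begin{pmatrix}\tilde F_k\\I\end{pmatrix},\qquad L_k=\mathbb E_0\tilde L_k .
$$

Condition on $(S,B)$. The parenthesis in (20) is square integrable, and $\hat F_k$ is smooth and bounded. Gaussian integration by parts gives, for every polynomial $\varphi$,

$$
\mathbb E[(\hat F_k\xi_k-\operatorname{div}_{\xi_k}\hat F_k)\varphi(\xi_k)\,|\,S,B]=\mathbb E[\hat F_k\nabla\varphi(\xi_k)\,|\,S,B].
$$

So the parenthesis has Hermite component $0$ in degree zero and $\tilde F_k\xi_k$ in degree one. Its component of degree $\ell$ has norm at most $\sqrt\ell\,\|\hat F_k\|$, because $\mathbb E|\nabla\varphi|^2=\ell\,\mathbb E\varphi^2$ for Hermite functions of that degree.

Mehler's formula, (6) and (21) now give, for $j\ne k$,

$$
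\big\|\mathbb E[\mathbf g_j\mathbf g_k^T|S,B]-\eta\psi_j\psi_k^T+\eta\tilde L_j\Omega_{jk}\tilde L_k^T\big\|_1=O(\eta^{3/2}\theta^{-1/2}+\eta^2\theta^{-1})=O(\eta\theta). \tag{22}
$$

On the other hand, the test vectors are nearly uncorrelated when $S$ is not given. By Jensen's inequality, $g_k$ satisfies the hypothesis of (F2) given $B$, with $c=(\theta\omega^2)^{-1}$. By (17), $\mathsf I(\mathsf Y_k;W,\mathsf Y_j|B)=O(\zeta)$. Apply (F2) to $g_k$, and apply it to $\mathsf Y_k$ with reference law $Q_0$. We obtain

$$
\|\mathbb E[\mathbf g_k|B,W,\mathsf Y_j]\|^2=O\Big(\frac{\zeta}{\theta v}\Big).
$$

Also $\|\mathbf g_j\|^2=O(1/(\theta v))$, and $\mathbf g_j$ is a function of $(B,\mathsf Y_j)$. Therefore

$$
\|\mathbb E_0[\mathbf g_j\mathbf g_k^T]\|_1=O\big(\sqrt\zeta/(\theta v)\big)=O(\eta\theta). \tag{23}
$$

Consider the Gram matrix $\Gamma=\mathbb E_0[\psi\psi^T]\succeq0$. Let $\Gamma_k^{(1)}$ and $\Gamma_k^{(2)}$ be the two diagonal blocks of $\Gamma_{kk}$. Then

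$$
\|\Gamma_{jk}-L_j\Omega_{jk}L_k^T\|_1=O(\theta),\qquad
\mathbb E\,\tau\Gamma_k^{(1)}\le m_k+O(\theta),\qquad
\|\Gamma_k^{(2)}-\Omega_{kk}\|_1=O(\theta). \tag{24}
$$

The first estimate follows from (18), (22) and (23). The second follows from (21). The third follows from (F3), (17), (6) and the identity $\mathbb E_0[\mathsf Y_k\mathsf Y_k^T]=\eta\,\mathbb E_0[V_kV_k^T]+\sigma^2I$.

### Step 3: Exact off-diagonal blocks

For each $j<k$, let $E=\Gamma_{jk}-L_j\Omega_{jk}L_k^T$. In block rows and columns $j,k$, add to $\Gamma$ the positive semidefinite matrix

$$
\begin{pmatrix}(EE^T)^{1/2}&-E\\-E^T&(E^TE)^{1/2}\end{pmatrix}.
$$

Also add $\theta I$. The new $\Gamma$ is positive definite and still satisfies (24). Its off-diagonal blocks are exactly $L_j\Omega_{jk}L_k^T$.

Put $X_k=(L_k^T\Gamma_{kk}^{-1}L_k)^{-1}$. The matrix $X_kL_k^T\Gamma_{kk}^{-1}$ is a left inverse of $L_k$. Congruence by these left inverses turns $\Gamma$ into the block matrix in (3), which is therefore positive semidefinite.

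By the Gauss–Markov theorem, $X_k\preceq A\Gamma_{kk}A^T$ for every left inverse $A$ of $L_k$. In particular,

$$
X_k\preceq\bar F_k^{-1}\Gamma_k^{(1)}\bar F_k^{-1},\qquad X_k\preceq\Gamma_k^{(2)}.
$$

Concavity gives $\mathbb E\log\Delta(\bar F_k)\ge\mathbb E\log\Delta(F_k)=-\Phi_k/2$. With (24), we obtain

$$
\mathbb E\log\Delta(X_k)\le\Phi_k+O(\theta),\qquad\mathbb E\,\tau(X_k-\Omega_{kk})_+=O(\theta). \tag{25}
$$

### Step 4: The upper constraints

Fix a value of $(B,W)$. Put $\mu=\operatorname{diag}(\Omega_{kk}-X_k)\preceq\Omega$. Split it into its positive and negative parts, $\mu=\mu_+-\mu_-$, and let $\delta=\tau\mu_-$. We claim that some admissible tuple satisfies

$$
\log\Delta(X_k')\le\log\Delta(X_k)+O(\delta^{1/8}+\delta). \tag{26}
$$

A Schur complement and (2) give

$$
\nu\,\tau X_k^{-1}\le\sum_{j\ne k}\tau X_j=O(1+\delta).
$$

For $\delta\ge1$ we may thus take $X_k'=\Omega_{kk}$. For $\delta=0$ we take $X'=X$. Assume $0<\delta<1$.

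Let $P$ project onto $\ker\Omega$. From $\tau(P\mu)\le0$ we get $\sum_k\tau(P_{kk}(\mu_+)_{kk})\le\delta$. The nonzero eigenvalues of $P_{kk}$ do not depend on $n$. Compress each block of $\mu_+$ to $\ker P_{kk}$. This produces a block-diagonal matrix $0\preceq A\preceq I$ whose range lies in that of $\Omega$, and $\|A-\mu\|_1=O(\delta^{1/2})$.

Let $\Omega^+$ be the pseudoinverse. Since $A\preceq\Omega+|A-\mu|$, the matrix $A^{1/2}\Omega^+A^{1/2}$ has only $O(\delta^{1/4}d)$ eigenvalues above $1+\delta^{1/4}$. Let $R_k$ project onto the orthogonal complement of the $k$th components of the corresponding eigenvectors. Put

$$
\mu'=(1+\delta^{1/4})^{-1}A^{1/2}\operatorname{diag}(R_k)A^{1/2}.
$$

Then $\mu'$ is block diagonal, $0\preceq\mu'\preceq\Omega$, and $\|\mu'-\mu\|_1=O(\delta^{1/4})$. So the matrices $X_k'=\Omega_{kk}-\mu'_{kk}$ are admissible. For any $t>0$, the tangent bound for $\log\det$ at $X_k+tI$ gives

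$$
\tau\log X_k'\le\tau\log X_k+t\,\tau X_k^{-1}+t^{-1}\|X_k'-X_k\|_1 .
$$

Taking $t=\delta^{1/8}$ proves (26).

Finally, direct sums of admissible tuples are admissible. The closure of the set of vectors $(\log\Delta(X_k'))_k$ is therefore compact and convex. We may thus average (26) over $(B,W)$. By (25), $\mathbb E\delta=O(\theta)$, and the lemma follows. ∎
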